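\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\med}{\bar\tau}
\title{The worst-case loss of the clause--site comparison\\
for random $k$-SAT on an arbitrary set of assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Vorobyev bounded the random 3-SAT threshold by $4.268$ by comparing clauses
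with constraints on single variables. The comparison applies to any
nonempty set of assignments, and we determine how much it can lose. Fix
$k\geq2$, and let $\med$ be the median number of random $k$-clauses,
counted in Poisson time, that eliminate the set. The best bound supplied
by the comparison is always $O(\med(\log\med)^{k-1})$, and there are sets
on which it has this order. For 3-SAT, the worst-case loss is therefore a
squared logarithm.

The proof rests on a formula that gives $\med$ for every set, up to a
factor depending only on $k$, in terms of one sequence of random literals.
As an application, for $k\geq3$ we determine $\med$ up to such a factor
for every consistent system of parity constraints.
\end{abstract}

\section{Introduction}
Fix $k\geq2$ and a nonempty set $\Omega\subseteq\{0,1\}^n$. A random
literal is a uniformly chosen variable with a fair sign. A random clause
is the disjunction of $k$ independent random literals, so variables may
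repeat. Let clauses arrive as a Poisson process of rate one. We write
$\tau$ for the first time at which no assignment in $\Omega$ satisfies all
of them, and $\med$ for the median of $\tau$. The full cube gives ordinary
random $k$-SAT. Other sets describe a random formula together with
arbitrary side constraints.

Vorobyev~\cite{V} proved that the random 3-SAT threshold is at most
$4.268$. His argument replaces clauses by one-variable constraints, called
\emph{sites}, whose strengths are drawn from a trial distribution.
Achlioptas and Vorobyev~\cite{AV} have since identified the threshold as
$4.26678\ldots$, so almost nothing remains to be gained on the cube.

The replacement step, however, never uses the fact that all assignments
are available. It gives a bound for every $\Omega$. Let $U$ be the least
number of clauses for which it certifies one violated clause in
expectation, after optimizing the trial distribution and the exponential
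weight. The exact definition is~\eqref{eq:U}. We determine how far $U$ can
lie from the truth. Throughout, $c$ and $C$ denote positive constants that
depend only on $k$, unless stated otherwise.

\begin{theorem}\label{thm:main}
Fix $k\geq2$. For every $n$ and every nonempty $\Omega\subseteq\{0,1\}^n$,
\[
 \med/2\leq U\leq C\,\med\,(\log\med)^{k-1}.
\]
There is a sequence of sets with $\med\to\infty$ on which
$U\geq c\,\med\,(\log\med)^{k-1}$.
\end{theorem}

The upper bound on $U$ is a lower bound on the threshold: if no trial
distribution succeeds, then the set really does survive, up to the
logarithm. We obtain it from a second result, which loses no logarithm.

Let single random literals arrive at rate one. For an assignment $\sigma$,
let $T_j(\sigma)$ be the arrival time of the $j$th literal that is false
at $\sigma$, and put
\begin{equation}\label{eq:theta}
 \Theta=\max_{\sigma\in\Omega}\ \min_{j\geq1}\
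 \frac{T_j(\sigma)^k}{j^{k-1}}.
\end{equation}

\begin{theorem}\label{thm:formula}
For every $k\geq2$ and $\varepsilon>0$ there is $c=c(k,\varepsilon)>0$
such that, for every $n$, every nonempty $\Omega\subseteq\{0,1\}^n$, and
every $m>0$,
\begin{align}
 \Prob(\Theta>cm)&\geq\Prob(\tau>m)-\varepsilon,\label{eq:forward}\\
 \Prob(\tau>cm)&\geq\Prob(\Theta>m)-\varepsilon.\label{eq:backward}
\end{align}
In particular, the medians of $\tau$ and $\Theta$ agree up to a factor
depending only on $k$.
\end{theorem}

Three examples illustrate the formula. If a small fraction $b$ of the
variables is frozen in a very large cube, then $T_1$ is of order $1/b$ and
$\Theta$ is of order $b^{-k}$. A Hamming ball of radius $r\ll n$ can keep
$T_j$ of order $r+j$, which gives order $r$. The full cube can keep $T_j$
of order $\sqrt{jn}$ for $j\leq n$, which gives order $n$.

For parity constraints the formula can be evaluated.

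\begin{corollary}\label{cor:affine}
Fix $k\geq3$, and let $\Omega$ be a nonempty affine subspace of
$\mathbb{F}_2^n$. Let $\rho(I)$ be the dimension of its projection on
$I\subseteq\{1,\ldots,n\}$. Then both $\med$ and $U$ lie between $cQ$ and
$CQ$, where
\[
 Q=\min_{I\neq\emptyset}\frac{\rho(I)+1}{(|I|/n)^k}.
\]
\end{corollary}

We have not optimized the constants. In particular, these results give no
new numerical bound for the full cube.

\paragraph{Bounds on the threshold.}
The comparison in~\cite{V} descends from the interpolation bounds of Franz
and Leone~\cite{FL} and Panchenko and Talagrand~\cite{PT}, and from the
energetic version of Achlioptas and Menchaca-M\'endez~\cite{AMM}. These
give upper bounds. The matching lower bound in~\cite{AV} is specific to
the cube. Random clauses together with random parity constraints were
studied by Dudek, Meel, and Vardi~\cite{DMV}. In
Corollary~\ref{cor:affine} the parity constraints are arbitrary.

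For general sets, the closest work compares clauses of different lengths.
Friedgut~\cite{Friedgut} replaced a few unit clauses by many longer ones.
Replacement of short clauses by full ones is also central to the recent
work on the existence of the threshold by Carenini~\cite{Carenini} and
OpenAI~\cite{OAI}; see~\cite[Section~1.7]{AV}. The survival time under
unit clauses cannot by itself determine $\med$. The first two examples
above, with $r=1/b$, have survival times of the same order under unit
clauses, but have $\med$ of order $r^k$ and $r$. We know of no earlier
constant-factor estimate of $\med$ that holds for all sets.

\paragraph{Approach.}
Our starting point is a familiar observation, used for instance by Bayati,
Gamarnik, and Tetali~\cite{BGT}: the probability that a clause eliminates
a set is a power of the fraction of literals frozen on it. The difficulty
is that we have no control over this fraction. We therefore guard against
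all its possible values at once. For each value we use long blocks of
literals in which a few may be false. The blocks are stronger than the
clauses, yet they can be filled from the sequence in~\eqref{eq:theta}.

\paragraph{Proof outline.}
Section~\ref{sec:model} states the comparison of~\cite{V} for a general
set. Sections~\ref{sec:forward} and~\ref{sec:backward} prove the two
inequalities of Theorem~\ref{thm:formula}. Section~\ref{sec:trial} turns
the second of them into a trial distribution. That trial pays a separate
correction on each of about $\log\med$ scales, and
Section~\ref{sec:example} constructs a set for which every trial must do
so. Section~\ref{sec:affine} treats parity constraints.

\section{Eliminating a set and the comparison bound}\label{sec:model}
\subsection{Adding one constraint}
A constraint \emph{eliminates} a set $A$ if no element of $A$ satisfies
it. For nonempty $A$, let $b(A)$ be the probability that a random literal
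eliminates $A$. A clause eliminates $A$ exactly when each of its literals
does, and so does this with probability $b(A)^k$.

We often take a Poisson collection of constraints with a finite intensity
measure $\nu$. Let $e_\nu(A)$ be the total intensity of the constraints
that eliminate $A$. A set \emph{survives} a collection if one of its
elements satisfies every constraint in it.

\begin{lemma}\label{lem:dominate}
Suppose that $e_\nu(A)\leq e_{\nu'}(A)$ for every nonempty $A$. Then
$\Omega$ is at least as likely to survive the collection with intensity
$\nu$ as the one with intensity $\nu'$. The same holds if further
independent constraints are added to both.
\end{lemma}
\begin{proof}
Use the intensity $s\nu+(1-s)\nu'$, and let $A$ be the set of survivors.
The derivative of $\Prob(A\neq\emptyset)$ in $s$ is
$\E[e_{\nu'}(A)-e_\nu(A);\,A\neq\emptyset]\geq0$.
\end{proof}

We record three simple facts. First, disjoint time intervals carry
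independent clauses, so $\Prob(\tau>s+t)\leq\Prob(\tau>s)\Prob(\tau>t)$.
The law of $\tau$ is continuous, and hence
\begin{equation}\label{eq:quantiles}
 \Prob(\tau>2\med)\leq1/4,\qquad \Prob(\tau>\med/3)>3/4.
\end{equation}
Thus the last sentence of Theorem~\ref{thm:formula} follows
from~\eqref{eq:forward} and~\eqref{eq:backward} with $\varepsilon=1/8$.
A single assignment already gives $\med\geq2^k\log2>e$.

Second, put
\[
 p=\frac{k}{k-1},
\]
and let $N_\sigma(t)$ count the literals false at $\sigma$ that arrive by
time $t$. Then $\Theta\geq m$ exactly when some $\sigma\in\Omega$ satisfies
\begin{equation}\label{eq:profile}
 N_\sigma(t)\leq m\,(t/m)^p\qquad\text{for all }t>0.
\end{equation}

Third, let $N(t)$ count all literals that arrive by time $t$. The ratio
$N(t)/t$ is a reverse martingale with mean one, so
\begin{equation}\label{eq:ballot}
 \Prob\bigl(N(t)\leq t/\varepsilon\text{ for all }t>0\bigr)
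 \geq1-\varepsilon.
\end{equation}

\subsection{The quantity we bound}
A \emph{trial} consists of a number $y>0$ and the law of a random rate
$R\in[0,1]$. Put $q=1-e^{-y}$, and let $R_1,\ldots,R_k$ be independent
copies of $R$. A \emph{site} is a random literal together with an
independent copy of $P=R_2\cdots R_k$. It is \emph{active} with
probability $P$.

Take $\Pois(km)$ sites. For an outcome $a$ of the activations, let $E_a$
be the least number of active sites that an assignment in $\Omega$ must
falsify. Following~\cite{V}, define
\[
 Z_y=\E_a e^{-yE_a},\qquad d_y=\E\log(1-qR_1\cdots R_k),
\]
where $\E_a$ averages over the activations only. Put
\begin{equation}\label{eq:U}
 \B(m)=\sup_{\rm trials}\frac{-\E\log Z_y+(k-1)m\,d_y}{y},
 \qquad U=\inf\{m:\B(m)\geq1\}.
\end{equation}
The site system is evaluated exactly here. Thus $\B$ includes any gain
from treating it more accurately than in~\cite{V}.

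Let $\en(m)$ be the least number of violated clauses at time $m$, over
assignments in $\Omega$. The next lemma proves $U\geq\med/2$. Its first
part is the argument of~\cite[Sections~3 and~4]{V}.

\begin{lemma}\label{lem:valid}
We have $\B(m)\leq\E\en(m)$ for every $m$, and
$\E\en(\med/2)\leq\log2$.
\end{lemma}
\begin{proof}
Take $\Pois(sm)$ clauses and $\Pois((1-s)km)$ sites, and let $E_a$ count
violations of both kinds. Sample $h$ independent outcomes, with
probabilities reweighted by $e^{-yE_a}/Z_y$. Let $B_h$ be the probability
that a new literal is false at every minimizer for all $h$ outcomes, and
let $C_h=\E R^h$. Expanding the logarithms of the increments gives
\[
 \frac{d}{ds}\E\log Z_y
 =-m\sum_{h\geq1}\frac{q^h}{h}\,\E\bigl[B_h^k-kB_hC_h^{k-1}\bigr]
 \leq(k-1)m\sum_{h\geq1}\frac{q^h}{h}C_h^k=-(k-1)m\,d_y.
\]
At $s=1$ we have $\log Z_y=-y\en(m)$. Integrating proves the first claim.

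For the second, let $S(A,t)$ be the probability that $A$ survives the
clauses arriving by time $t$. Present clauses at rate $1/2$ during
$[0,\med]$. Let $A_s$ be the set of elements of $\Omega$ satisfying the
clauses accepted so far. For a new clause $\gamma$, put
\[
 h=S(A_s\cap\gamma,\med-s)/S(A_s,\med-s).
\]
Accept $\gamma$ if $h\geq1/e$, and discard it otherwise. Then $A_s$ stays
nonempty. The process $\log S(A_s,\med-s)$ minus the number of discarded
clauses has drift
\[
 \E_\gamma\bigl[1-h+\tfrac12\max(\log h,-1)\bigr]\geq0.
\]
It starts at $-\log2$, and its first term ends at zero. Hence at most
$\log2$ clauses are discarded in expectation.
\end{proof}

\section{From clauses to one sequence of literals}\label{sec:forward}
We prove~\eqref{eq:forward}. The clauses will be exchanged for samples of
several sizes, each with its own allowance of false literals. Fix a large
constant $H$. If $m<H$, then~\eqref{eq:ballot} gives
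$\Theta\geq\varepsilon^k>\varepsilon^km/H$ with probability at least
$1-\varepsilon$. We may therefore assume $m\geq H$.

Put
\[
 L_i=\tfrac18m\,2^{-i(k-1)},\qquad z_i=m\,2^{-ik},\qquad 0\leq i\leq J,
\]
where $J$ is the last index with $z_J\geq H$.

\begin{lemma}\label{lem:samples}
Take independent samples of $\Pois(L_i)$ literals, for $0\leq i\leq J$.
With probability at least $\Prob(\tau>m)-2e^{-H}$, some $\sigma\in\Omega$
falsifies at most $3z_i$ literals of sample $i$ for every $i$.
\end{lemma}
\begin{proof}
Let $\xi_i$ be independent, with density $g(x)=e^{-|x|}/2$. At time
$s\in[0,1]$, take $\Pois((1-s)m)$ clauses and samples of sizes
$\Pois(sL_i)$. Let $A$ consist of the elements of $\Omega$ that satisfy
the clauses and, for each $i$, falsify at most $(1+s)z_i+\xi_i$ literals
of sample $i$. Write $F(s)=\Prob(A\neq\emptyset)$.

Let $D_i$ be the least number of false literals in sample $i$, among
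elements of $\Omega$ that meet all the other requirements. It is infinite
if there are none. Let $G_i$ be the event
\[
 D_i\leq(1+s)z_i+\xi_i<D_i+1.
\]
On $G_i$, the set $A$ is nonempty, but none of its elements can afford
another false literal in sample $i$. A new literal in that sample destroys
$A$ exactly when $G_i$ holds and the literal eliminates $A$. Writing
$b=b(A)$, we get
\[
 F'(s)=m\,\E[b^k;A\neq\emptyset]-\sum_iL_i\,\E[b;G_i]
       +\sum_iz_i\,\E g\bigl(D_i-(1+s)z_i\bigr).
\]
The variable $D_i$ is independent of $\xi_i$, and $g$ changes by a factor
at most $e$ on a unit interval. The last expectation is therefore at least
$\Prob(G_i)/e$. Hence
\[
 F'(s)\geq\E\Bigl[mb^k-\sum_i(L_ib-z_i/e)_+;\ A\neq\emptyset\Bigr].
\]
A term of the sum is positive only if $2^{-i}<b/2$. The sum is thus at
most $\frac18mb\cdot2(b/2)^{k-1}\leq mb^k$, and $F$ is nondecreasing.

Finally, $|\xi_i|\leq z_i$ for all $i$, except with probability
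$\sum_ie^{-z_i}\leq2e^{-H}$. Use the lower bounds on the $\xi_i$ at $s=0$
and the upper bounds at $s=1$.
\end{proof}

Realize the samples as consecutive windows of the literal sequence, with
lengths $L_J,L_{J-1},\ldots,L_0$ in this order. Choose $\sigma$ as in the
lemma, using only the unordered contents of the windows. Its false
literals in the first window have uniform arrival times, and there are at
most $3\cdot2^kH$ of them. Except with probability $3\cdot2^kH\delta$,
none arrives before time $\delta L_J$.

Every later time $t$ in window $i$ satisfies
$t\geq\min(\delta,2^{1-k})L_i$, while
\[
 N_\sigma(t)\leq3\sum_{l\geq i}z_l\leq4z_i=4m\,(8L_i/m)^p.
\]
After the last window we have $t\geq m/8$, and we use~\eqref{eq:ballot}
with $\varepsilon/3$ in place of $\varepsilon$. Choose $H$ large and then
$\delta$ small. Outside a total error $\varepsilon$, we obtain
$N_\sigma(t)\leq C'm(t/m)^p$ for all $t$, with $C'=C'(k,\varepsilon)$.
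By~\eqref{eq:profile}, this gives $\Theta\geq m/(C')^{k-1}$ and
proves~\eqref{eq:forward}.

\section{From literals back to clauses}\label{sec:backward}
We now prove~\eqref{eq:backward}. We first replace the clauses by short
blocks of literals. There are too many short blocks to satisfy by a union
bound, so we merge them until each is long enough. We then fill the merged
blocks from the literal sequence.

Fix a large integer $H$. In this section, $o(1)$ denotes a quantity that
tends to zero as $H\to\infty$, uniformly in $n$, $\Omega$, and the number
of clauses.

\subsection{Blocks}
For $j\geq0$, put
\[
 u_j=2^jH,\qquad h_j=u_j+u_j^{3/4},\qquad
 \delta_j=u_j^{-1/4},\qquad \eta_j=2e^{-\sqrt{u_j}/80}.
\]
For $i,j\geq0$, a \emph{block of type $(i,j)$} consists of
$8\cdot2^iu_j$ independent random literals. An assignment satisfies the
block if it falsifies at most $h_j$ of them. Let $e_{i,j}(A)$ be the
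probability that such a block eliminates $A$.

\begin{lemma}\label{lem:blocks}
For every nonempty $A$,
\begin{equation}\label{eq:source}
 b(A)^k\leq\sum_{i\geq0}2\cdot2^{-ik}e_{i,0}(A).
\end{equation}
The conjunction of two independent blocks of type $(i,j)$ eliminates $A$
with probability at most
\begin{equation}\label{eq:merge}
 e_{i,j+1}(A)+\eta_j\,e_{i+1,j}(A).
\end{equation}
\end{lemma}
\begin{proof}
Suppose $2^{-i-1}<b(A)\leq2^{-i}$. In a block of type $(i,0)$, the number
of literals that eliminate $A$ is binomial with mean greater than
$4H\geq2h_0$. Chebyshev's inequality gives $e_{i,0}(A)\geq1/2$, and this
proves~\eqref{eq:source}.

For~\eqref{eq:merge}, draw the literals of both blocks together. Their
number is the length of a block of type $(i,j+1)$, and also of type
$(i+1,j)$. Choose an element of $A$ that falsifies as few of them as
possible, say $D$. Now split the literals into two equal halves at random.

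If $D\leq h_j$, both halves are satisfied. The event $D>h_{j+1}$ has
probability $e_{i,j+1}(A)$. The remaining case, $h_j<D\leq h_{j+1}$, has
probability at most $e_{i+1,j}(A)$. In that case $D\leq4u_j$ and
\[
 h_j-D/2\geq(1-2^{-1/4})u_j^{3/4}.
\]
Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}
bounds the probability that a given half fails by
$\exp(-2(h_j-D/2)^2/D)\leq\eta_j/2$.
\end{proof}

The second term of~\eqref{eq:merge} is essential. We cannot discard an
uneven split as an error, because there are too many blocks. We pay for it
with a small number of blocks at the next scale.

\subsection{Merging the blocks}
Let $K>0$ be the expected number of clauses. Define
\[
 \kappa_0=\frac{2}{1-2^k\eta_0},\qquad
 \kappa_j=\kappa_{j-1}\frac{1+\delta_{j-1}}{1-2^k\eta_j},\qquad
 t_{i,j}=\kappa_jK\,2^{-ik-j}.
\]
For large $H$, the numbers $\kappa_j$ increase and stay below $3$. Call a
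type \emph{open} if $t_{i,j}\geq u_j$, and \emph{final} if
\begin{equation}\label{eq:final}
 u_j/H^2\leq t_{i,j}<u_j.
\end{equation}
There are finitely many types of each kind. For each $j$, at most
$1+\log_2H$ types are final.

\begin{lemma}\label{lem:merged}
Take $2u_j$ independent blocks of each final type $(i,j)$. The probability
that $\Omega$ survives them is at most $\Prob(\tau>K)+o(1)$.
\end{lemma}
\begin{proof}
We change the clause system in steps, each of which can only lower the
survival probability, apart from a stated error. By~\eqref{eq:source} and
Lemma~\ref{lem:dominate}, we may first replace the clauses by Poisson
collections of blocks, with intensity $2K2^{-ik}$ for type $(i,0)$.

Process the open types in order of increasing $i+j$. We check below that
the intensity of type $(i,j)$ never exceeds $t=t_{i,j}$. Raise it to $t$.
Replace the $\Pois(t)$ blocks by $\Pois(t')$ pairs of blocks, where
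$t'=(1+\delta_j)t/2$. By Chebyshev's inequality, the pairs contain fewer
blocks with probability at most
\[
 \frac{t+4t'}{(\delta_jt)^2}\leq\frac{5\sqrt{u_j}}{t}.
\]
For fixed $j$, the open intensities form a geometric progression bounded
below by $u_j$. These errors therefore sum to
$O(\sum_ju_j^{-1/2})=o(1)$. Next, use~\eqref{eq:merge} and
Lemma~\ref{lem:dominate} to replace the pairs by blocks of type $(i,j+1)$
with intensity $t'$, and blocks of type $(i+1,j)$ with intensity
$\eta_jt'$.

Consider what type $(i,j)$ receives. From the clauses if $j=0$, or from
type $(i,j-1)$ if $j\geq1$, it receives at most $(1-2^k\eta_j)t_{i,j}$,
by the definition of $\kappa_j$. From type $(i-1,j)$ it receives at most
$\eta_jt_{i-1,j}=2^k\eta_jt_{i,j}$. This proves the intensity bound.

At the end, no open type remains. A type that received blocks from an open
type has $t_{i,j}\geq2^{-k}u_j$, so it is final if it is not open. Any
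other remaining type that is not final has $j=0$ and $t_{i,0}<1/H$. These
types have total intensity at most $2/H$, so they are absent with
probability $1-o(1)$.

A final type has more than $2u_j$ blocks with probability at most $1/u_j$.
The sum of these errors is $o(1)$. Add blocks to bring each count up to
$2u_j$.
\end{proof}

\subsection{Filling the blocks}
For a final type, \eqref{eq:final} gives
\begin{equation}\label{eq:usquare}
 u_j^2=H2^ju_j\leq3H^3K\,2^{-ik}.
\end{equation}
Its blocks contain $16\cdot2^iu_j^2$ literals. Summing the geometric
series in $j$, all final blocks with first index $i$ contain at most
$64H^3K2^{-i(k-1)}$ literals.

Given $m$, put
\[
 a=\tfrac12\,64^{-(k-1)},\qquad K=\frac{am}{128H^3},\qquad
 L_i=am\,2^{-i(k-1)}.
\]
The blocks with first index $i$ then need at most $L_i/2$ literals. For
each $i$ that occurs, reserve a window of length $L_i$ in the literal
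sequence. Place the windows consecutively from time zero, in decreasing
order of $i$. Window $i$ ends by time $2L_i$.

Equation~\eqref{eq:usquare} gives $L_i\geq H^22^i$ for these indices. By
Chebyshev's inequality, every window contains at least $L_i/2$ literals,
except with probability $\sum_i4/L_i=o(1)$. Fill the blocks by sampling
from the corresponding windows without replacement. If a window runs out,
use fresh literals. The resulting blocks are independent and have the
required laws.

Suppose that $\Theta>m$, and choose $\sigma$ satisfying~\eqref{eq:profile}
before filling the blocks. Then
\[
 N_\sigma(2L_i)\leq2L_i(2a)^{1/(k-1)}2^{-i}=2^{-i}L_i/32.
\]
If window $i$ contains at least $L_i/2$ literals, at most a fraction
$2^{-i}/16$ of them are false at $\sigma$. A block of type $(i,j)$
therefore receives at most $u_j/2$ false literals in expectation. It
receives more than $u_j$ with probability at most $e^{-u_j/6}$, by the
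Chernoff bound for sampling without replacement. Summing over all blocks
gives
\[
 (1+\log_2H)\sum_{j\geq0}2u_je^{-u_j/6}=o(1).
\]
Thus $\Omega$ survives the final blocks with probability at least
$\Prob(\Theta>m)-o(1)$. Lemma~\ref{lem:merged} now
gives~\eqref{eq:backward}, once $H$ is large in terms of $k$ and
$\varepsilon$. This completes the proof of Theorem~\ref{thm:formula}.

\section{A trial distribution for every set}\label{sec:trial}
We prove the upper bound on $U$. A site that is almost surely active can
be switched off at a price. For large $y$ it therefore acts as a literal
with a real weight. This limit has the form of the replica-symmetric bound
at zero temperature; compare~\cite{FL,PT}.

\begin{lemma}\label{lem:weights}
Let $X_1,\ldots,X_k$ be independent copies of a random variable
$X\in[0,1]$. Give each of $\Pois(kM)$ random literals an independent
weight distributed as $\min(X_2,\ldots,X_k)$. Let $S$ be the least total
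weight of false literals, over assignments in $\Omega$. Then
\[
 \B(M)\geq\E S-(k-1)M\,\E\min(X_1,\ldots,X_k).
\]
\end{lemma}
\begin{proof}
Use the trial $R=1-e^{-yX}$. A site with weight $w=\min(X_2,\ldots,X_k)$
is inactive with probability at most $(k-1)e^{-yw}$. Since weights are at
most one, $E_a$ plus the weight of the inactive sites is at least $S$.
With $L$ sites, summing over $a$ gives $Z_y\leq k^Le^{-yS}$. Hence
\[
 -\E\log Z_y\geq y\,\E S-kM\log k.
\]
Also $1-qR_1\cdots R_k\geq1-\min_iR_i$, so
$d_y\geq-y\,\E\min_iX_i$. Divide by $y$ and let $y\to\infty$.
\end{proof}

By~\eqref{eq:backward} and~\eqref{eq:quantiles}, we can choose $m=C\med$,
with $C\geq1$, so that $\Prob(\Theta>m)\leq3/8$. Apply~\eqref{eq:ballot}
with $\varepsilon=1/8$. With probability at least $1/2$, every
$\sigma\in\Omega$ has an index $j$ such that
\[
 T_j(\sigma)^k\leq mj^{k-1}\qquad\text{and}\qquad j\leq8T_j(\sigma).
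\]
These inequalities imply $T_j(\sigma)\leq t_*$, where $t_*=8^{k-1}m$.

Give a literal arriving at time $t\leq t_*$ the weight
\[
 w(t)=\min\bigl(1,\ m^{1/(k-1)}t^{-p}\bigr).
\]
Each of the first $j$ literals false at $\sigma$ then has weight at least
$1/j$. So the least total weight of false literals has expectation at
least $1/2$. For the union of four independent copies of this system, it
has expectation at least $2$.

In that union, the expected number of weights above $u\in[0,1)$ is
$L(u)$, where
\[
 L(u)^p=4^p\min\bigl(t_*^p,\ m^{1/(k-1)}/u\bigr).
\]
For $M\geq4t_*/k$, define $X\in[0,1]$ by
$\Prob(X>u)=(L(u)/kM)^{1/(k-1)}$ for $0\leq u<1$. The literals of positive
weight in Lemma~\ref{lem:weights} have the law of our union, so
$\E S\geq2$. The correction is
\[
 (k-1)M\int_0^1\Bigl(\frac{L(u)}{kM}\Bigr)^p du
 \leq4^p\Bigl(\frac{m}{kM}\Bigr)^{1/(k-1)}\bigl(1+\log(8^km)\bigr).
\]
It is at most one for $M=C\med(\log\med)^{k-1}$, with a sufficiently large
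$C$. Hence $\B(M)\geq1$, as required.

\section{A set on which the logarithm is lost}\label{sec:example}
We now complete the proof of Theorem~\ref{thm:main}. The example is a
union of $J$ sets. They are eliminated at about the same time, but each is
sensitive to a different scale of sites.

\subsection{The construction}
Let $J$ be large in terms of $k$, and put
\[
 m_0=2^{kJ},\qquad n=m_0^5,\qquad r_j=2^{-j},\qquad t_j=m_0r_j^k,
 \qquad 1\leq j\leq J.
\]
Let $\Omega_j$ consist of the assignments with at most $t_j$ ones among
the first $2r_jn$ variables, and let $\Omega=\bigcup_j\Omega_j$. Call a
literal \emph{$j$-hard} if it is positive and uses one of those variables.
A random literal is $j$-hard with probability $r_j$.

With probability tending to one as $J\to\infty$, no variable occurs twice
among the clauses arriving by time $10m_0$. On this event, $\Omega_j$
survives exactly when at most $t_j$ clauses consist entirely of $j$-hard
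literals. At time $10m_0$, the number of such clauses is $\Pois(10t_j)$.
Chebyshev's inequality and a union bound give survival probability at most
$\sum_j10/(81t_j)+o(1)<1/2$. At time $t_1/2$, the set $\Omega_1$ survives
with probability tending to one. Therefore
\begin{equation}\label{eq:exampletau}
 2^{-k-1}m_0\leq\med\leq10m_0.
\end{equation}

\subsection{Bounding an arbitrary trial}
Fix a trial and $m\leq m_0^2$. For $x\in[0,1]$ and $s\geq0$, put
\[
 x^{(s)}=\frac{xe^{-s}}{1-x+xe^{-s}}
 =\sum_{h\geq1}e^{-s}(1-e^{-s})^{h-1}x^h .
\]
This is the probability obtained by multiplying the odds of $x$ by
$e^{-s}$. It satisfies
\begin{equation}\label{eq:integral}
 -\log(1-x+xe^{-s})=\int_0^sx^{(v)}\,dv.
\end{equation}
The continuous nonincreasing function $\ell(s)=km\,\E P^{(s)}$ controls
both terms of the trial.

\begin{lemma}\label{lem:branch}
For each $j$,
\begin{align}
 -\E\log Z_y&\leq\frac y2+\int_0^y r_j\ell(s)\,
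   \ind\{r_j\ell(s)>t_j/2\}\,ds,\label{eq:gain}\\
 -(k-1)m\,d_y&\geq\frac12\int_0^y\ell(s)
   \Bigl(\frac{\ell(s)}{km}\Bigr)^{1/(k-1)}ds.\label{eq:cost}
\end{align}
\end{lemma}
\begin{proof}
Let $Y$ count the pairs of sites that share a variable, whether active or
not. Then $\E Y=(km)^2/(2n)\leq1/4$. Let $D$ count the active $j$-hard
sites. Give up one site from each such pair and choose an assignment in
$\Omega_j$. This shows that $E_a\leq(D-t_j)_++Y$.

For $s\in[0,y]$, change the activation probability of each $j$-hard site
from $P$ to $P^{(s)}$, and write $\E_a^{(s)}$ for the new average. Then
\[
 Z_y\geq e^{-yY}\prod_{j\text{-hard}}(1-P+Pe^{-s})\cdot
 \E_a^{(s)}e^{sD-y(D-t_j)_+}.
\]
By~\eqref{eq:integral}, the negative logarithm of the product has
expectation $\int_0^sr_j\ell(v)\,dv$. Choose the first $s\in[0,y]$ with
$r_j\ell(s)\leq t_j/2$, or $s=y$ if there is none.

If $s=y$, the last factor is at least one. Otherwise, Jensen's inequality
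bounds it below by $\exp(-y\,\E_a^{(s)}(D-t_j)_+)$. After averaging over
the sites as well, $D$ is Poisson with mean
$\lambda=r_j\ell(s)\leq t_j/2$. Consequently
\[
 \E(D-t_j)_+\leq\frac{\E(D-\lambda)^2}{4(t_j-\lambda)}\leq\frac14.
\]
This proves~\eqref{eq:gain}.

For~\eqref{eq:cost}, write $C_h=\E R^h$ and
$\pi_h=e^{-s}(1-e^{-s})^{h-1}$. The $\pi_h$ sum to one, so Jensen's
inequality gives
\[
 \E(R_1\cdots R_k)^{(s)}=\sum_h\pi_hC_h^k
 \geq\Bigl(\sum_h\pi_hC_h^{k-1}\Bigr)^p
 =\Bigl(\frac{\ell(s)}{km}\Bigr)^p .
\]
By~\eqref{eq:integral}, the integral of the left side over $[0,y]$ is
$-d_y$. Multiply by $(k-1)m$ and use $(k-1)/k\geq1/2$.
\end{proof}

Average~\eqref{eq:gain} over $j$. Its indicator requires
$r_j<(2\ell(s)/m_0)^{1/(k-1)}$, and the $r_j$ form a geometric progression.
The averaged integrand is therefore at most
\[
 \frac2J\,\ell(s)\Bigl(\frac{2\ell(s)}{m_0}\Bigr)^{1/(k-1)}.
\]
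This is bounded by the integrand of~\eqref{eq:cost}, including its factor
$1/2$, whenever
\[
 m\leq\frac{m_0}{2k}\Bigl(\frac J4\Bigr)^{k-1}.
\]
For large $J$, all such $m$ are below $m_0^2$. Hence $\B(m)\leq1/2$
throughout this range. Together with~\eqref{eq:exampletau}, this gives
$U\geq c\med(\log\med)^{k-1}$ and proves Theorem~\ref{thm:main}.

\section{Parity constraints}\label{sec:affine}
We prove Corollary~\ref{cor:affine}. Let $k\geq3$, and write
$\beta(I)=|I|/n$.

For the upper bound, let $I$ attain the minimum defining $Q$. Take $y=1$
and the constant rate $R=r=\beta(I)/4$. There are $2^{\rho(I)}$
projections on $I$. For each of them, the number of active false sites on
$I$ is Poisson with mean $2kmr^k$. Jensen's inequality and a union bound
give
\[
 \E\log Z_y\leq\rho(I)\log2-2kmqr^k.
\]
Since $d_y\geq-2qr^k$, we obtain $\B(m)\geq2mqr^k-\rho(I)\log2$. Thus
$\med/2\leq U\leq CQ$.

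For the lower bound, we divide the variables into layers, as in the
principal partition of a polymatroid~\cite{Fujishige}. Start with
$I_0=\emptyset$. Choose $I_l\supsetneq I_{l-1}$ to minimize
\[
 x_l=\frac{\rho(I_l)-\rho(I_{l-1})}{\beta(I_l)-\beta(I_{l-1})},
\]
and continue until all variables are used. Layer $l$ is
$I_l\setminus I_{l-1}$. Minimality makes the $x_l$ nondecreasing. Writing
$\beta_l=\beta(I_l)$, we get
\begin{equation}\label{eq:layers}
 Q\beta_l^k\leq\rho(I_l)+1\leq x_l\beta_l+1.
\end{equation}

Call a literal in layer $l$ \emph{dependent} if its variable is
determined, on $\Omega$, by $I_{l-1}$ and the variables of earlier
literals in that layer. Order all the other literals first by layer and
then by time. No variable in this list is determined by its predecessors,
so some $\sigma\in\Omega$ satisfies the whole list. Thus $N_\sigma(t)$ is
at most the number $D(t)$ of dependent literals arriving by time $t$.

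The count $D(t)$ depends only on the unordered sample. Adding a literal
increases it by zero or one; let $g(t)$ be the probability of an increase.
By the minimality of $x_l$, the set $I_{l-1}$ and $s$ further variables of
layer $l$ determine at most $sn/x_l$ variables of that layer. Therefore
\[
 g(t)\leq\sum_l(\beta_l-\beta_{l-1})\min(1,t/x_l),
\]
where $t/0=\infty$. By~\eqref{eq:layers}, either
$\beta_l<(2/Q)^{1/k}$ or $x_l\geq Q\beta_l^{k-1}/2$. Since $k\geq3$,
\[
 g(t)\leq\Bigl(\frac2Q\Bigr)^{1/k}
   +\int_0^1\min\Bigl(1,\frac{2t}{Qx^{k-1}}\Bigr)dx
 \leq\Bigl(\frac2Q\Bigr)^{1/k}+2\Bigl(\frac{2t}{Q}\Bigr)^{1/(k-1)}.
\]
The function $g$ is nondecreasing, so $\E D(t)\leq tg(t)$. The
Poincar\'e inequality for Poisson processes~\cite[Chapter~18]{LP} bounds
a variance by the integral of the expected squared effect of adding one
point. It gives $\Var D(t)\leq tg(t)$. With $z=tQ^{-1/k}$, both moments
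are at most $C(z+z^p)$.

Choose a constant $z_0$ so small that $D=0$ at $z=z_0$ with probability at
least $7/8$. Apply Chebyshev's inequality at the points $z=2^iz_0$. For a
large constant $C'$, the bounds $D\leq C'z^p$ hold at all these points
with probability at least $7/8$. By monotonicity, with probability at
least $3/4$,
\[
 N_\sigma(t)\leq2^pC'z^p=2^pC'\,Q\,(t/Q)^p\qquad\text{for all }t>0.
\]
On this event~\eqref{eq:profile} gives $\Theta\geq cQ$.
Theorem~\ref{thm:formula} now yields $\med\geq cQ$.

\section{Relation to a single-probability trial}
This section is not used above. A trial with $R\in\{0,1\}$ is described by
one probability, like the trial of~\cite{AMM}. On the cube, allowing a
distribution of rates improves a constant. On the sets of
Section~\ref{sec:example}, it improves the exponent.

\begin{proposition}
For the sets of Section~\ref{sec:example}, restricting~\eqref{eq:U} to
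trials with $R\in\{0,1\}$ gives a bound of at least $c\med^{\,2-1/k}$.
\end{proposition}
\begin{proof}
For these trials, $\ell(s)$ is a constant $\ell$. If $\ell\leq t_1$, the
integral in~\eqref{eq:gain} vanishes for $j=1$. If $\ell>t_1$, use $j=J$.
The integrand is at most $r_J\ell$, which is covered by~\eqref{eq:cost}
whenever
\[
 km\leq t_1(2r_J)^{-(k-1)}=2^{1-2k}m_0^{2-1/k}.
\]
In both cases the trial has value at most $1/2$. Now
use~\eqref{eq:exampletau}.
\end{proof}

\section{LLM contribution and verification}
The arguments and the text were produced by a large language model. No
proof relies on a computer calculation. The proofs have not been
formalized or independently refereed.

\end{document}
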